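# Column reduced digital nets of optimal order in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a column reduced digital net with $b^m$ points, the last $w_j$ columns of the $j$-th generating matrix vanish, which makes quasi-Monte Carlo matrix products cheap. We ask how well such a net can be distributed. It can be equidistributed on the elementary intervals with sides $b^{-d_1},\dots,b^{-d_s}$ only if $d_j+\dots+d_s\le m-w_j$ whenever $d_j>0$. For every prime $b$, dimension $s$ and $\varepsilon\in(0,1]$, we construct nets for which these conditions become sufficient once $\varepsilon(d_1+\dots+d_{j-1})+T$ is added on the left. Here $T$ depends only on $s$ and $\varepsilon$. The known construction corresponds to $\varepsilon=1$.

Allowing generating matrices with more than $m$ rows, we then determine, for all reduction indices, the order of the smallest $L_2$ discrepancy and of the smallest worst-case error in Sobolev spaces of integer mixed smoothness. For smoothness up to a given bound, one net attains these orders on all its projections. The constants depend on the base, the smoothness and, very strongly, on $s$, so the results concern fixed dimension.

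## 1 Introduction

### 1.1 The problem setting

Suppose that the integral of $f(\boldsymbol x^\top A)$ over $[0,1]^s$, with a real $s\times\tau$ matrix $A$, is approximated by a quasi-Monte Carlo (QMC) rule

$$\frac1N\sum_{k=0}^{N-1}f(\boldsymbol x_k^\top A).$$

Forming the products $\boldsymbol x_k^\top A$ directly takes $Ns\tau$ multiplications. This cost can be lowered by the fast Fourier transform for certain point sets [10], or by using points whose coordinates repeat [8].

Anupindi and Kritzer [2] obtain such repetitions for digital nets with $N=b^m$ points. They choose reduction indices $0=w_1\le\dots\le w_s$ and replace the last $w_j$ columns of the $j$-th generating matrix by zeros. With

$$m_j:=\max\{m-w_j,0\},$$

their algorithm needs at most $\tau\sum_j b^{m_j}$ multiplications, apart from generating the points. It uses nothing about the matrices except the position of the zero columns.

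If the original net comes from a digital $(t,s)$-sequence, then the projection of the reduced net onto a set $\mathfrak u$ of coordinates has quality parameter at most $t+w_{\max\mathfrak u}$ [2, Corollary 1]. The resulting discrepancy bound has order

$$b^{w_{\max\mathfrak u}}\,\frac{m^{|\mathfrak u|-1}}{b^m}.\tag{1}$$

The bounds for row reduced and column-row reduced nets in [3], and for reduced lattice rules in [9], are also governed by the largest reduction index of a projection.

In this paper we keep the zero columns and let all other entries vary. Our question is: *for given reduction indices, how well can a column reduced net be distributed?*

The $t$-value is too coarse to answer this, since it is always at least $\min\{m,w_s\}$. We therefore consider each shape of elementary interval separately. Theorem 1 shows that the obvious rank conditions are almost the only obstruction to equidistribution. Consequently, in fixed dimension, the leading power of $m$ in (1) need only carry the *smallest* reduction index of $\mathfrak u$ (Theorem 2). Theorem 3 gives matching upper and lower bounds for the integration error in Sobolev spaces of integer mixed smoothness. From it we read off how much reduction is possible without changing the order of the error. Remark 3 shows that reducing the Sobol' sequence can miss this order by a power of $N$.

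### 1.2 Digital nets and fair shapes

Throughout, $b$ is prime and $[s]=\{1,\dots,s\}$. A digital net $\mathcal P$ over $\mathbb F_b$ is given by matrices $C_1,\dots,C_s$ with $m$ columns. For $0\le k<b^m$, the digits of the $j$-th coordinate of $\boldsymbol x_k$ are the entries of $C_j\vec k$, where $\vec k$ is the digit vector of $k$; see [11]. We allow any finite number of rows and regard all further rows as zero. The net is *column reduced* if each $C_j$ vanishes outside its first $m_j$ columns. Its projection onto $\emptyset\ne\mathfrak u\subseteq[s]$ is denoted by $\mathcal P_{\mathfrak u}$.

An elementary interval of *shape* $\boldsymbol d\in\mathbb N_0^s$ is a box $\prod_j[a_jb^{-d_j},(a_j+1)b^{-d_j})\subseteq[0,1)^s$ with integers $a_j$. We write $|\boldsymbol d|=\sum_i d_i$ and $d_{<j}=\sum_{i<j}d_i$, and define $d_{\le j}$, $d_{\ge j}$, $d_{>j}$ in the same way.

**Definition 1.** A shape $\boldsymbol d$ is *fair* for $\mathcal P$ if every elementary interval of this shape contains exactly $b^{m-|\boldsymbol d|}$ points. Equivalently, the first $d_j$ rows of $C_j$, $j\in[s]$, are jointly linearly independent.

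In a column reduced net, the rows of $C_j,\dots,C_s$ lie in a space of dimension $m_j$. Hence every fair shape satisfies

$$d_{\ge j}\le m_j\qquad\text{for all }j\in[s].\tag{2}$$

The next definition measures how close a net comes to the converse.

**Definition 2.** Let $T\ge0$ and $0\le\varepsilon\le1$, and put

$$\ell_j(\boldsymbol d):=d_{\ge j}+\varepsilon d_{<j}.$$

A column reduced net is *$(T,\varepsilon)$-fair* if a shape $\boldsymbol d$ is fair whenever $\ell_j(\boldsymbol d)\le m_j-T$ for all $j$ with $d_j>0$.

The nets of [2] are $(t,1)$-fair. For $\varepsilon=0$, the definition says that (2) is sufficient up to the margin $T$.

## 2 The fair shapes of column reduced digital nets

### 2.1 Column reduction with arbitrarily small $\varepsilon$

**Theorem 1.** *Let $s\in\mathbb N$, $0<\varepsilon\le1$ and $T=(\lceil1/\varepsilon\rceil+3)^{2^{s+2}}$. For every $m$ and all reduction indices, there is an explicit column reduced net over $\mathbb F_b$, with $m\times m$ generating matrices, for which $\boldsymbol d$ is fair whenever*

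$$d_{\ge j}+\varepsilon\min\{d_{<j},w_j\}\le m_j-T\qquad\text{for all $j$ with }d_j>0.\tag{3}$$

*In particular, this net is $(T,\varepsilon)$-fair.*

The proof eliminates columns from right to left. The columns beyond $m_{j+1}$ involve only $C_1,\dots,C_j$, and we keep track of the combinations of rows that vanish there. The matrices are designed so that these combinations always form a space of the following kind.

Let $\mathbb K$ be an algebraic closure of $\mathbb F_b$. Let $\mathcal S_n$ be the space of finitely supported sequences $v=(v_0,v_1,\dots)$ with $v_a=(v_{a,1},\dots,v_{a,n})\in\mathbb K^n$. We call $a$ the *layer* and $i$ the *component* of the entry $v_{a,i}$.

**Definition 3.** Let $F\subset\mathbb K$ be a finite field. A *staircase over $F$* is a finite-dimensional space

$$M=\{v\in\mathcal S_n: v_a\in M_a\text{ for all }a\},$$

where $M_0\supseteq M_1\supseteq\cdots$ are subspaces of $\mathbb K^n$, each spanned by vectors from $F^n$.

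We use Moore's determinant [14, Lemma 3.51] in the following form. If $\theta_1,\dots,\theta_n\in\mathbb K$ are linearly independent over $\mathbb F_q$, then

$$\operatorname{rank}\big(\theta_i^{q^k}\big)_{0\le k<r,\ 1\le i\le n}=\min\{r,n\}.\tag{4}$$

The first lemma is a version of Hermite interpolation for skew polynomials, a subject treated by Martínez-Peñas [15, 16]. We claim no novelty for it, and give a direct proof.

**Lemma 1.** *Let $F'$ be a finite extension of $F=\mathbb F_q$ whose degree is not divisible by $b$. Let $\theta_1,\dots,\theta_n\in F'$ be linearly independent over $F$, and define linear forms on $\mathcal S_n$ by*

$$\lambda_k(v)=\sum_{a\ge0}\sum_{i=1}^n\binom ka\theta_i^{q^k}v_{a,i},\qquad k\ge0.$$

*If $M$ is a staircase over $F$, $v\in M$, and $\lambda_k(v)=0$ for all $k<\dim M$, then $v=0$.*

*Proof.* Suppose first that $\lambda_k(v)=0$ for every $k\ge0$. Let $B$ be a power of $b$ with $v_a=0$ for $a\ge B$. For $a<B$, the residue of $\binom ka$ modulo $b$ has period $B$ in $k$, while $\theta_i^{q^k}$ has period $[F':F]$. These periods are coprime, so

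$$\sum_{a<B}\sum_{i=1}^n\binom ka\theta_i^{q^l}v_{a,i}=0\qquad\text{for }0\le k<B,\ 0\le l<n.$$

The matrix of this system is the Kronecker product of a unitriangular matrix and a nonsingular Moore matrix. Hence $v=0$.

Now define a map $S$ on $\mathcal S_n$ by $(Sv)_{a,i}=(v_{a,i}+v_{a+1,i})^{1/q}$. It maps $M$ into itself, because $M_{a+1}\subseteq M_a$ and $M_a$ has a basis over $F$. Pascal's rule gives $\lambda_{k+1}(v)=\lambda_k(Sv)^q$.

Let $Z_k$ be the subspace of $M$ on which $\lambda_0,\dots,\lambda_{k-1}$ vanish. Then $SZ_{k+1}\subseteq Z_k$. If $Z_k=Z_{k+1}$, this space is invariant under $S$ and annihilated by $\lambda_0$. For $v\in Z_k$ we then have $\lambda_l(v)=\lambda_0(S^lv)^{q^l}=0$ for all $l$, so $v=0$. Thus $\dim Z_k$ decreases strictly until it reaches zero, and $Z_{\dim M}=\{0\}$. ∎

The second lemma is the main step. It provides $g$ linear conditions that have almost maximal rank on every staircase, and whose solutions again form a staircase. We fold the sequences into pieces of equal length and apply the check matrix of a Gabidulin code [12] in each layer.

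**Lemma 2.** *Let $n,r\in\mathbb N$, $L\in\mathbb N_0$, $g=rL$ and $h=r+n$. Let $F'$ be a finite extension of $F=\mathbb F_q$ of degree at least $nh$. There are linear maps*

$$\psi:\mathcal S_n\to\mathbb K^g,\qquad\iota:\mathcal S_n\to\mathcal S_{n(h+1)}$$

*with coefficients in $F'$, where $\iota$ is injective, with the following property. For every staircase $M$ over $F$, the space $\iota(M\cap\ker\psi)$ is a staircase over $F'$ of dimension at most*

$$\max\Big\{\dim M-g,\ \frac nr\min\{\dim M,g\}\Big\}.$$

*Proof.* For $v\in\mathcal S_n$ put

$$\hat v_a=(v_a,v_{a+L},\dots,v_{a+(h-1)L})\in\mathbb K^{nh}\quad\text{if }a<L,$$

and $\hat v_a=0$ if $a\ge L$. Choose $\theta_1,\dots,\theta_{nh}\in F'$ linearly independent over $F$, and let $G$ be the $r\times nh$ matrix $(\theta_i^{q^k})_{0\le k<r,\,1\le i\le nh}$. We define

$$\iota(v)_a=(\hat v_a,v_{a+hL}),\qquad\psi(v)=(G\hat v_0,\dots,G\hat v_{L-1}).$$

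The map $\iota$ only relabels entries, so it is injective. The case $L=0$ is immediate, and we assume $L\ge1$.

For $a<L$ let $V_a=M_a\times M_{a+L}\times\dots\times M_{a+(h-1)L}$, and let $V_a=\{0\}$ for $a\ge L$. The space $\iota(M\cap\ker\psi)$ consists of all sequences whose $a$-th layer lies in

$$(V_a\cap\ker G)\times M_{a+hL}.$$

These spaces decrease with $a$ and are defined over $F'$, so we obtain a staircase over $F'$.

Take a basis of $V_a$ consisting of vectors $y\in F^{nh}$. Then $Gy=(\zeta^{q^k})_{k<r}$ with $\zeta=\sum_i y_i\theta_i$, and these elements $\zeta$ are linearly independent over $F$. By (4), $G$ has rank $\min\{r,\dim V_a\}$ on $V_a$.

If $\dim V_{L-1}\ge r$, then $\psi$ maps $M$ onto $\mathbb K^g$, and its kernel in $M$ has dimension $\dim M-g$.

Suppose now that $\dim V_{L-1}<r$. Since $M_{iL}\subseteq M_{iL-1}$ for $1\le i<h$, we have

$$\dim V_0\le\dim M_0+\dim V_{L-1}<n+r=h.$$

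As $V_0$ has $h$ nested factors, $M_{(h-1)L}=\{0\}$. Therefore

$$\dim(M\cap\ker\psi)=\sum_{a<L}\max\{\dim V_a-r,0\}.$$

Each term is at most $n$, and is zero unless $\dim V_a>r$. It is thus at most $\frac nr\min\{\dim V_a,r\}$. Summing over $a<L$ gives the bound $\frac nr\min\{\dim M,g\}$. ∎

*Proof of Theorem 1.* We may assume that $\varepsilon=1/\eta$ with $\eta\in\mathbb N$.

**Step 1: Parameters.** Put

$$n_1=1,\qquad r_j=\eta n_j,\qquad n_{j+1}=n_j(r_j+n_j+1)+1.$$

Let $F_1=\mathbb F_b$. Let $F_{j+1}$ be an extension of $F_j$ of degree $n_{j+1}-1$ or $n_{j+1}$, with the degree chosen not divisible by $b$. Set $\kappa=[F_{s+1}:\mathbb F_b]$ and $R=r_1\cdots r_{s-1}$.

From $n_{j+1}\le(\eta+3)n_j^2$ we get $n_j\le(\eta+3)^{2^{j-1}-1}$. Hence $\kappa\le(\eta+3)^{2^{s+1}-s}$ and $R\le(\eta+3)^{2^{s-1}}$, which gives

$$\kappa(s+2R)\le T.\tag{5}$$

Define

$$\mu_j=R\lfloor m_j/(\kappa R)\rfloor,\qquad\mu_{s+1}=0,\qquad g_j=\mu_j-\mu_{j+1}.$$

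Then $m_j-\kappa R<\kappa\mu_j\le m_j$, and $r_j$ divides $g_j$ for $j<s$. Call $j$ *terminal* if $\mu_{j+1}\le\varepsilon g_j$. The index $s$ is terminal.

**Step 2: The matrices.** We define linear maps $\Gamma_j:\mathcal S_{n_j}\to\mathbb K^{\mu_j}$ for $j=s,\dots,1$.

If $j$ is terminal, take the forms of Lemma 1 for $n=n_j$ and the extension $F_{j+1}/F_j$, and put

$$\Gamma_j(v)=(\lambda_{\mu_j-1}(v),\dots,\lambda_1(v),\lambda_0(v)).$$

Otherwise, take the maps $\psi_j,\iota_j$ of Lemma 2 for $n=n_j$, $r=r_j$, $g=g_j$ and the same extension. We regard $\iota_j$ as a map into $\mathcal S_{n_{j+1}}$ with last component zero, and put

$$\Gamma_j(v)=\big(\Gamma_{j+1}(\iota_jv),\ \psi_j(v)\big)\in\mathbb K^{\mu_{j+1}}\times\mathbb K^{g_j}.$$

Let $e_{j,a}\in\mathcal S_{n_j}$ be the unit vector in layer $a$ and in the last component, and let

$$\boldsymbol c^{(j)}_a=\Gamma_j(e_{j,a})\in F_{s+1}^{\mu_j}.$$

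From now on, vectors are padded with zeros on the right as needed.

Identify $F_{s+1}$ with $\mathbb F_b^\kappa$. Then $\boldsymbol c_a^{(j)}$, viewed as a linear form on $F_{s+1}^{\mu_j}$, gives $\kappa$ linear forms on $\mathbb F_b^{\kappa\mu_j}$. We take these as rows $\kappa a+1,\dots,\kappa a+\kappa$ of $C_j$, and keep the first $m$ rows. Since $\kappa\mu_j\le m_j$, the net is column reduced.

**Step 3: Rounding the shape.** Let $\boldsymbol d\ne\boldsymbol0$ satisfy (3). The inequality in (3) then holds for every $j$ with $d_{\ge j}>0$, by comparison with the first $i\ge j$ for which $d_i>0$. Put $d_j'=\lceil d_j/\kappa\rceil$. We have $\kappa(\mu_1-\mu_j)\le w_j+\kappa R$, and so

$$\kappa\big(d'_{\ge j}+\varepsilon\min\{d'_{<j},\mu_1-\mu_j\}\big)\le d_{\ge j}+\varepsilon\min\{d_{<j},w_j\}+\kappa(s+R).$$

Together with (3) and (5), this yields

$$d'_{\ge j}+\varepsilon\min\{d'_{<j},\mu_1-\mu_j\}\le\mu_j\qquad\text{whenever }d'_{\ge j}>0.\tag{6}$$

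It suffices to show that the vectors $\boldsymbol c_a^{(j)}$ with $a<d'_j$ are linearly independent. They then define a surjection $F_{s+1}^{\mu_1}\to F_{s+1}^{|\boldsymbol d'|}$, so the corresponding rows over $\mathbb F_b$ are independent too.

**Step 4: A dimension count.** Let $Y^{(j)}$ be the span of the $e_{j,a}$ with $a<d_j'$. Put $M^{(1)}=Y^{(1)}$ and, for $j<s$,

$$M^{(j+1)}=\begin{cases}Y^{(j+1)}&\text{if $j$ is terminal,}\\ \iota_j(M^{(j)}\cap\ker\psi_j)\oplus Y^{(j+1)}&\text{otherwise.}\end{cases}$$

By Lemma 2, $M^{(j)}$ is a staircase over $F_j$, and $\dim M^{(j)}\le d'_{\le j}$. We claim that

$$\dim M^{(j)}+d'_{>j}\le\mu_j\qquad\text{for all }j\in[s].\tag{7}$$

For $j=1$ this is (6). Assume it for some $j<s$, and put $z=\dim M^{(j+1)}-d'_{j+1}$. We must show that $z+d'_{>j}\le\mu_{j+1}$. If $j$ is terminal, then $z=0$ and (6) suffices. Otherwise, Lemma 2 leaves two cases.

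- If $z\le\dim M^{(j)}-g_j$, we use the induction hypothesis.
- If $z\le\varepsilon\min\{d'_{\le j},g_j\}$, we use (6) for $j+1$ when $d'_{>j}>0$, and $\varepsilon g_j<\mu_{j+1}$ when $d'_{>j}=0$.

This proves (7).

**Step 5: Linear independence.** We show by descending induction on $j$ that

$$\Gamma_j(v)+\sum_{i>j}\Gamma_i(y_i)=0,\qquad v\in M^{(j)},\ y_i\in Y^{(i)},\tag{8}$$

forces $v$ and all $y_i$ to vanish. The case $j=1$ is the required independence.

*Case 1: $j$ is terminal and $d'_{>j}=0$.* This includes $j=s$. All $y_i$ are zero, and $v=0$ follows from (7) and Lemma 1.

*Case 2: $j$ is terminal and $d'_{>j}>0$.* By (6) for $j+1$,

$$\varepsilon\min\{d'_{\le j},g_j\}<\mu_{j+1}\le\varepsilon g_j.$$

Hence $\dim M^{(j)}\le d'_{\le j}<g_j$. Entries $\mu_{j+1}+1,\dots,\mu_j$ of (8) say that $\lambda_k(v)=0$ for $k<g_j$, so $v=0$ by Lemma 1. The induction hypothesis applies to the remaining sum.

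*Case 3: $j$ is not terminal.* The same entries of (8) say that $\psi_j(v)=0$. Thus $v'=\iota_jv+y_{j+1}$ lies in $M^{(j+1)}$, and the first $\mu_{j+1}$ entries give

$$\Gamma_{j+1}(v')+\sum_{i>j+1}\Gamma_i(y_i)=0.$$

By induction, $v'=0$ and $y_i=0$ for $i>j+1$. The two summands of $v'$ occupy different components and $\iota_j$ is injective. Hence $v=0$ and $y_{j+1}=0$. ∎

**Remark 1.** It is essential that $T$ does not depend on $m$. If $b^T\ge(m+1)^{s+1}$, a random choice of the permitted entries gives a $(T,0)$-fair net with positive probability. Indeed, list the rows belonging to a shape as in Definition 2, starting with $C_s$ and ending with $C_1$. Each row depends on its predecessors with probability less than $b^{-T}$. There are at most $m$ rows and at most $(m+1)^s$ shapes. However, such a factor $b^T$ would destroy the powers of $m$ in the bounds below.

### 2.2 A smaller value of $T$ for moderate reduction

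For one value of $\varepsilon<1$, and under a restriction on $w_s$, Lemma 1 alone gives $T=\mathcal O(s^3)$.

**Proposition 1.** *Let $s\ge2$ and $w_s\le m/s$. Then there is an explicit $(T,1-1/s)$-fair column reduced net with $T=(s+2)(s^2+s+2)/2$.*

*Proof.* Put $\varepsilon=1-1/s$ and $n=s(s+1)/2$, and label the components of $\mathcal S_n$ by the pairs $(i,j)$ with $1\le i\le j\le s$. Choose $\kappa\in\{n,n+1\}$ not divisible by $b$, and take the forms of Lemma 1 for $\mathbb F_{b^\kappa}/\mathbb F_b$. Let $\mu_j=\lfloor m_j/\kappa\rfloor$ and $\mu_{s+1}=0$.

For $i\le j$ and $0\le a<\mu_j-\mu_{j+1}$, let $e$ be the unit vector in layer $a$ and component $(i,j)$. Row $\mu_i-\mu_j+a+1$ of the $i$-th matrix begins with $\lambda_0(e),\dots,\lambda_{\mu_s-1}(e)$. Its other entries are zero, except for a $1$ in column $\mu_j-a$ if $j<s$. We pass to $\mathbb F_b$ as in Step 2 above.

Let $\boldsymbol d\ne\boldsymbol0$ satisfy the condition of Definition 2, and put $d'_j=\lceil d_j/\kappa\rceil$. If $d_{\ge j}>0$, then $\kappa\ell_j(\boldsymbol d')\le m_j-T+s\kappa\le m_j-\kappa$. If $d_{\ge j}=0$, then $|\boldsymbol d|\le m-T$ gives $\kappa\ell_j(\boldsymbol d')\le\varepsilon(m-2\kappa)\le m_j-\kappa$. So $\ell_j(\boldsymbol d')\le\mu_j$ for all $j$.

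Identify a combination of the rows selected by $\boldsymbol d'$ with its coefficient vector $v\in\mathcal S_n$. It vanishes beyond column $\mu_s$ exactly when $\sum_i v_{a,(i,j)}=0$ for all $a$ and all $j<s$. The set of available components shrinks as $a$ grows, so these $v$ form a staircase $M$ over $\mathbb F_b$. Its dimension is $|\boldsymbol d'|-|U|$, where $U$ is the set of integers greater than $\mu_s$ in $\bigcup_i(\mu_i-d'_i,\mu_i]$.

Let $j$ be minimal such that $U$ contains all integers in $(\mu_s,\mu_j]$. By minimality, the intervals with $i<j$ lie above $\mu_j$. Hence $|U|\ge\mu_j-\mu_s+d'_{<j}/s$, and

$$\dim M\le\ell_j(\boldsymbol d')-\mu_j+\mu_s\le\mu_s.$$

Lemma 1 shows that the selected rows are independent. ∎

## 3 The discrepancy of projections

For $j\in\mathfrak u\subseteq[s]$, let $\mathfrak u_j=\{i\in\mathfrak u:i\ge j\}$. Shapes indexed by $\mathfrak u$ are extended by zeros. The local discrepancy of $\mathcal P_{\mathfrak u}$ at $\boldsymbol y$ is the proportion of its points in $[\boldsymbol0,\boldsymbol y)$ minus the volume of this box. We denote its supremum norm by $D^*(\mathcal P_{\mathfrak u})$ and its $L_2$ norm by $L_2(\mathcal P_{\mathfrak u})$.

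**Theorem 2.** *Let $\mathcal P$ be $(T,\varepsilon)$-fair with $\varepsilon<1$. Then, for every non-empty $\mathfrak u\subseteq[s]$,*

$$D^*(\mathcal P_{\mathfrak u})\le K\,b^T\sum_{j\in\mathfrak u}\frac{(m_j+1)^{|\mathfrak u_j|-1}}{b^{m_j}},$$

*where $K$ depends only on $b$, $|\mathfrak u|$ and $\varepsilon$.*

*Proof.* It suffices to consider $\boldsymbol y\in[0,1)^{\mathfrak u}$. Write $y^{(k)}$ for the truncation of $y$ to $k$ digits. Then $[\boldsymbol0,\boldsymbol y)$ is the disjoint union of the boxes

$$B_{\boldsymbol d}=\prod_{j\in\mathfrak u}\big[y_j^{(d_j-1)},y_j^{(d_j)}\big),\qquad\boldsymbol d\in\mathbb N^{\mathfrak u}.$$

Call $\boldsymbol d\in\mathbb N^{\mathfrak u}$ *bad* if $\ell_j(\boldsymbol d)>m_j-T$ for some $j\in\mathfrak u$. All other shapes in $\mathbb N^{\mathfrak u}$ are fair, and their boxes contribute nothing to the local discrepancy.

Each bad $\boldsymbol d$ dominates a minimal bad shape $\boldsymbol d^*$. Then $B_{\boldsymbol d}$ lies in the elementary interval of shape $\boldsymbol d^*-\boldsymbol1$ that contains $\boldsymbol y$. This shape is fair, because it is either zero or dominated by a shape in $\mathbb N^{\mathfrak u}$ that is not bad. Hence the union of the bad boxes has both volume and proportion of points at most

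$$\sum_{\boldsymbol d^*}b^{|\mathfrak u|-|\boldsymbol d^*|}\le b^{|\mathfrak u|}\sum_{j\in\mathfrak u}\ \sum_{\boldsymbol d:\ \ell_j(\boldsymbol d)>m_j-T}b^{-|\boldsymbol d|}.$$

Fix $j$ and the entries $d_i$ with $i<j$. At most $k^{|\mathfrak u_j|-1}$ shapes have $d_{\ge j}=k$, and we sum over $k\ge1$ with $k>m_j-T-\varepsilon d_{<j}$. The result is at most a constant times

$$(m_j+1)^{|\mathfrak u_j|-1}\,b^{T-m_j}\,b^{-(1-\varepsilon)d_{<j}}.$$

Since $\varepsilon<1$, the sum over the entries $d_i$ with $i<j$ converges. ∎

**Remark 2.** Theorem 2 applies to the nets of Theorem 1 with $\varepsilon<1$ and to those of Proposition 1. In contrast to (1), the power $m^{|\mathfrak u|-1}$ is multiplied only by $b^{w_{\min\mathfrak u}}$, and the term containing $b^{w_{\max\mathfrak u}}$ has no logarithmic factor. The weighted star discrepancy used in [2] equals $\max_{\mathfrak u}\gamma_{\mathfrak u}D^*(\mathcal P_{\mathfrak u})$, so it is bounded accordingly. We do not claim that Theorem 2 is sharp.

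## 4 Applications to numerical integration

### 4.1 The exact order of the error

Fix $\alpha\in\mathbb N$. In this section, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $b$, $s$ and $\alpha$.

For $\boldsymbol\alpha\in\{1,\dots,\alpha\}^{\mathfrak u}$, let $H^{\boldsymbol\alpha}$ be the Sobolev space of mixed smoothness on $[0,1]^{\mathfrak u}$, with norm given by

$$\|f\|_{\boldsymbol\alpha}^2=\sum_{\boldsymbol0\le\boldsymbol p\le\boldsymbol\alpha}\|\partial^{\boldsymbol p}f\|_2^2.$$

The worst-case error of a cubature rule is the supremum of its absolute error over the unit ball. For $j\in\mathfrak u$ put

$$\sigma_j=\min_{i\in\mathfrak u_j}\alpha_i,\qquad\mathfrak v_j=\{i\in\mathfrak u_j:\alpha_i=\sigma_j\},$$

and define

$$\mathcal E(\mathfrak u,\boldsymbol\alpha)=\max_{j\in\mathfrak u}\frac{(m_j+1)^{(|\mathfrak v_j|-1)/2}}{b^{\sigma_jm_j}}.$$

**Theorem 3.** *For every $m$ and all reduction indices, there is an explicit column reduced net $\mathcal P$ with $(2\alpha+1)m\times m$ generating matrices that has the following property. For every non-empty $\mathfrak u\subseteq[s]$ and every $\boldsymbol\alpha\in\{1,\dots,\alpha\}^{\mathfrak u}$, the QMC rule with nodes $\mathcal P_{\mathfrak u}$ has worst-case error $\lesssim\mathcal E(\mathfrak u,\boldsymbol\alpha)$ in $H^{\boldsymbol\alpha}$.*

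*Conversely, consider any cubature rule on $[0,1]^{\mathfrak u}$ with real weights. If, for each $j\in\mathfrak u$, its nodes have at most $b^{m_j}$ distinct projections onto $\mathfrak u_j$, then its worst-case error is $\gtrsim\mathcal E(\mathfrak u,\boldsymbol\alpha)$. This applies in particular to every column reduced net with the given indices.*

The upper bound combines Theorem 1 with Dick's digit interlacing [7]. Without reduction and with equal smoothness in all variables, it is a result of Goda, Suzuki and Yoshiki [13], whose interlacing factor $2\alpha+1$ we adopt. We use a standard decomposition into the piecewise polynomial spaces underlying Alpert's multiwavelets [1].

Let $\Pi_d$ be the orthogonal projection of $L_2[0,1]$ onto the functions that are polynomials of degree at most $\alpha$ on each elementary interval of length $b^{-d}$. Put $\Pi_{-1}=0$ and $W_{\boldsymbol d}=\bigotimes_{j\in\mathfrak u}(\Pi_{d_j}-\Pi_{d_j-1})$. Let $\mathcal V_{\boldsymbol d}$ be the range of $\bigotimes_{j\in\mathfrak u}\Pi_{d_j}$.

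**Lemma 3.** *For $f\in H^{\boldsymbol\alpha}$ we have*

$$\sum_{\boldsymbol d\in\mathbb N_0^{\mathfrak u}}b^{2\boldsymbol\alpha\cdot\boldsymbol d}\|W_{\boldsymbol d}f\|_2^2\lesssim\|f\|_{\boldsymbol\alpha}^2,$$

*and $\sum_{\boldsymbol d}W_{\boldsymbol d}f$ converges absolutely and uniformly to $f$ on $[0,1)^{\mathfrak u}$.*

*Proof.* Since $H^{\boldsymbol\alpha}$ is a tensor product of Hilbert spaces, it suffices to prove the inequality in one variable, with smoothness $\sigma\le\alpha$. Let $I$ denote integration from $0$. Write

$$f=p+\sum_{k\ge0}I^\sigma h_k,$$

where $p$ is a polynomial of degree less than $\sigma$ and $\sum_k h_k$ is the $b$-adic Haar decomposition of $f^{(\sigma)}$. Thus $h_k$ is constant on elementary intervals of length $b^{-k}$ and, for $k\ge1$, has mean zero on those of length $b^{1-k}$. The latter property gives $\|Ih_k\|_2\le b^{1-k}\|h_k\|_2$.

We have $W_dI^\sigma h_k=0$ for $d>k$. For $1\le d\le k$, Taylor's formula on the intervals of length $b^{1-d}$ gives

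$$\|W_dI^\sigma h_k\|_2\le\|(1-\Pi_{d-1})I^\sigma h_k\|_2\le b^{(1-d)(\sigma-1)}\|Ih_k\|_2.$$

Hence $b^{\sigma d}\|W_df\|_2\le b^\sigma\sum_{k\ge d}b^{d-k}\|h_k\|_2$ for $d\ge1$. Young's convolution inequality and $\|W_0f\|_2\le\|f\|_2$ prove the first assertion.

In any number of variables, $\|W_{\boldsymbol d}f\|_\infty\lesssim b^{|\boldsymbol d|/2}\|W_{\boldsymbol d}f\|_2$. The series therefore converges absolutely and uniformly. Its partial sums over cubes are the projections of the continuous function $f$ onto $\mathcal V_{(k,\dots,k)}$, and these tend uniformly to $f$. ∎

*Proof of Theorem 3.* We begin with the lower bound. Bykovskii [4] and Temlyakov [18] showed that a rule with at most $n$ nodes and real weights has worst-case error

$$\gtrsim n^{-\sigma}(1+\log n)^{(\nu-1)/2}$$

for mixed smoothness $\sigma$ in each of $\nu$ variables, even on periodic functions. Apply this to the functions that depend only on the variables in $\mathfrak v_j$. On them, the given rule acts as a rule with at most $b^{m_j}$ nodes. Taking the maximum over $j$ gives the claim.

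**The net.** Put $\beta=2\alpha+1$ and $\varepsilon=1/(2\alpha)$. Take the $(T,\varepsilon)$-fair net of Theorem 1 in dimension $\beta s$, with each $w_j$ repeated $\beta$ times. Label its matrices $C_{j,l}$, $j\in[s]$, $l\in[\beta]$. Let row $(a-1)\beta+l$ of $C_j$ be row $a$ of $C_{j,l}$. The net $\mathcal P$ generated by the $C_j$ is column reduced.

Suppose that $d'_{j,l}$ initial rows are selected from $C_{j,l}$, and put $d''_j=\sum_l d'_{j,l}$. The left-hand side of the condition in Definition 2 at the index $(j,l)$ is at most $\ell_j(\boldsymbol d'')$. So the selected rows are independent if

$$\ell_j(\boldsymbol d'')\le m_j-T\qquad\text{for all $j$ with }d_j''>0.\tag{9}$$

In particular, $\mathcal P$ is $(T,\varepsilon)$-fair.

Let $Q$ be the QMC rule with nodes $\mathcal P_{\mathfrak u}$. For $\boldsymbol d\in\mathbb N_0^{\mathfrak u}$ put

$$E_{\boldsymbol d}=\sup_{g\in\mathcal V_{\boldsymbol d},\ \|g\|_2\le1}\Big|Q(g)-\int g\Big|,\qquad\delta=\delta(\boldsymbol d)=\min_{j\in\mathfrak u}\big(m_j-\ell_j(\boldsymbol d)\big).$$

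By Lemma 3 and the Cauchy–Schwarz inequality, the squared worst-case error is

$$\lesssim\sum_{\boldsymbol d}b^{-2\boldsymbol\alpha\cdot\boldsymbol d}E_{\boldsymbol d}^2.\tag{10}$$

Let $T'=T+\alpha s$, and let $g\in\mathcal V_{\boldsymbol d}$ with $\|g\|_2\le1$. We estimate $E_{\boldsymbol d}$ in two cases.

**Case 1: $\delta\ge T'$.** Here $\boldsymbol d$ is fair. With $\{\cdot\}$ denoting the fractional part, write

$$g(\boldsymbol x)=\sum_{\boldsymbol p\in\{0,\dots,\alpha\}^{\mathfrak u}}g_{\boldsymbol p}(\boldsymbol x)\prod_{j\in\mathfrak u}\{b^{d_j}x_j\}^{p_j},$$

where each $g_{\boldsymbol p}$ is constant on the elementary intervals of shape $\boldsymbol d$. Equivalence of norms on polynomials gives $\|g_{\boldsymbol p}\|_2\lesssim1$.

Substitute $\{b^{d_j}x_j\}=\sum_{a\ge1}b^{-a}\xi_{j,d_j+a}$, where $\xi_{j,k}$ is the $k$-th digit of $x_j$, and multiply out. Each term is $b^{-\omega}g_{\boldsymbol p}$ times a product of at most $\alpha s$ digits, where $\omega$ is the sum of their offsets $a$. There are $\lesssim(\omega+1)^{\alpha s}$ terms with a given $\omega$. Each has integration error $\lesssim b^{-\omega}$, because $Q(|g_{\boldsymbol p}|)=\|g_{\boldsymbol p}\|_1\lesssim1$.

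The first $d_j$ digits of $x_j$ come from a total of $d_j$ initial rows of the matrices $C_{j,l}$. Reaching digit $d_j+a$ takes at most $\lceil a/\beta\rceil$ further rows of one of them. Hence all digits on which a term depends come from a selection with

$$\ell_j(\boldsymbol d'')\le\ell_j(\boldsymbol d)+\omega/\beta+\alpha s\qquad(j\in\mathfrak u),$$

and $d_j''=0$ for $j\notin\mathfrak u$. If $\omega\le\beta(\delta-T')$, then (9) holds. These digits are then jointly uniformly distributed on the net, and the term is integrated exactly. Since $\beta>\alpha+1/2$,

$$E_{\boldsymbol d}\lesssim\sum_{\omega>\beta(\delta-T')}(\omega+1)^{\alpha s}b^{-\omega}\lesssim b^{-(\alpha+1/2)\delta}.$$

**Case 2: $\delta<T'$.** Let $k=\lceil T'-\delta\rceil$. Remove $\min\{k,|\boldsymbol d|\}$ units from $\boldsymbol d$, always from the last nonzero entry, and call the result $\boldsymbol d^*$. If $d_j^*>0$, then $k$ units were removed, all from entries with index at least $j$. In that case

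$$\ell_j(\boldsymbol d^*)=\ell_j(\boldsymbol d)-k\le m_j-T'.$$

So $\boldsymbol d^*$ is fair, and each elementary interval $J$ of shape $\boldsymbol d$ contains a proportion of at most $b^{k-|\boldsymbol d|}$ of the points. It follows that

$$Q(g)^2\le Q(g^2)\le b^{k-|\boldsymbol d|}\sum_J\sup_Jg^2\lesssim b^k,$$

and hence $E_{\boldsymbol d}^2\lesssim b^{-\delta}$.

**Summation.** The two cases show that

$$E_{\boldsymbol d}^2\lesssim b^{-2\sigma\delta-|\delta|}\qquad\text{for every }\sigma\in\{1,\dots,\alpha\}.$$

Split the sum (10) according to an index $j\in\mathfrak u$ with $\delta=m_j-\ell_j(\boldsymbol d)$, and take $\sigma=\sigma_j$. Since $\varepsilon\sigma_j\le1/2$, we have, with $i$ ranging over $\mathfrak u$,

$$\boldsymbol\alpha\cdot\boldsymbol d-\sigma_j\ell_j(\boldsymbol d)=\sum_{i<j}(\alpha_i-\varepsilon\sigma_j)d_i+\sum_{i\ge j}(\alpha_i-\sigma_j)d_i\ge\frac12\sum_{i\notin\mathfrak v_j}d_i.$$

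Therefore

$$b^{-2\boldsymbol\alpha\cdot\boldsymbol d}E_{\boldsymbol d}^2\lesssim b^{-2\sigma_jm_j}\,b^{-|m_j-\ell_j(\boldsymbol d)|}\prod_{i\in\mathfrak u\setminus\mathfrak v_j}b^{-d_i}.$$

Fix the entries outside $\mathfrak v_j$, and let $k$ be the sum of the others. Then $m_j-\ell_j(\boldsymbol d)=x-k$ for a fixed $x\le m_j$, and

$$\sum_{k\ge0}(k+1)^{|\mathfrak v_j|-1}b^{-|x-k|}\lesssim(m_j+1)^{|\mathfrak v_j|-1}.$$

The remaining sums are geometric. Thus (10) is $\lesssim\mathcal E(\mathfrak u,\boldsymbol\alpha)^2$. ∎

Explicit unreduced nets with the optimal order of $L_2$ discrepancy go back to Chen and Skriganov [6]. For column reduced nets we obtain the following counterpart.

**Corollary 1.** *The net of Theorem 3 satisfies*

$$L_2(\mathcal P_{\mathfrak u})\asymp\max_{j\in\mathfrak u}\frac{(m_j+1)^{(|\mathfrak u_j|-1)/2}}{b^{m_j}}$$

*for all non-empty $\mathfrak u\subseteq[s]$. The lower bound holds for every column reduced net with the same $m$ and reduction indices. Among these nets, $\mathcal P$ therefore minimizes $\sum_{\mathfrak u}\gamma_{\mathfrak u}L_2(\mathcal P_{\mathfrak u})^2$ for all weights $\gamma_{\mathfrak u}\ge0$ at once, up to a factor depending only on $b$, $s$ and $\alpha$.*

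*Proof.* The $L_2$ discrepancy is the largest integration error for the functions $f(\boldsymbol x)=\int_{[\boldsymbol x,\boldsymbol1]}h$ with $\|h\|_2\le1$. These have norm at most $2^{|\mathfrak u|/2}$ in $H^{(1,\dots,1)}$, which gives the upper bound.

If $h$ depends only on the variables in $\mathfrak u_j$, then $f$ is a function of the same form in those variables, multiplied by $\prod_{i\in\mathfrak u\setminus\mathfrak u_j}(1-x_i)$. Absorbing this product into the weights gives, up to a constant factor, a rule with at most $b^{m_j}$ nodes. Roth's lower bound $n^{-1}(1+\log n)^{(\nu-1)/2}$ for $n$ points in dimension $\nu$ [17] holds for arbitrary real weights [5]. This gives the lower bound. ∎

### 4.2 The choice of the reduction indices

Without reduction, the optimal order of the error is $N^{-\alpha}(\log N)^{(s-1)/2}$ if all variables have smoothness $\alpha$, and $N^{-\alpha_1}$ if $\alpha_1<\dots<\alpha_s$. We can now say which reductions preserve these orders.

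**Corollary 2.** *Fix $b$, $s$ and integer smoothness parameters. Let $m\to\infty$, with reduction indices that may depend on $m$.*

1. *If all variables have smoothness $\alpha$, column reduced nets can attain the worst-case error $\mathcal O(N^{-\alpha}(\log N)^{(s-1)/2})$ if and only if*
$$w_j\le\frac{j-1}{2\alpha}\log_bm+\mathcal O(1)\qquad\text{for all }j.$$
2. *If $\alpha_1<\dots<\alpha_s$, they can attain the worst-case error $\mathcal O(N^{-\alpha_1})$ if and only if*
$$w_j\le\Big(1-\frac{\alpha_1}{\alpha_j}\Big)m+\mathcal O(1)\qquad\text{for all }j.$$

*In both cases, if the indices equal these bounds up to $\mathcal O(1)$, the algorithm of [2] needs $(1+o(1))N\tau$ multiplications, apart from generating the points.*

*Proof.* In the first case, Theorem 3 gives the condition

$$b^{\alpha(m-m_j)}(m_j+1)^{(s-j)/2}=\mathcal O(m^{(s-1)/2})\qquad\text{for all }j.$$

Both this condition and the stated one imply $w_j=\mathcal O(\log m)$. Then $m_j\sim m$, and the two are equivalent. In the second case, $\mathcal E([s],\boldsymbol\alpha)=\max_j b^{-\alpha_jm_j}$. For the last assertion, note that $b^{m_j}=o(N)$ for all $j\ge2$. ∎

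**Remark 3.** The following example shows that reducing a classical sequence does not give these orders. Suppose that $C_1$ is the identity matrix, as for the Sobol' and Faure sequences. Let $s\ge2$ and $w_2=\dots=w_s=w$ with $1\le w\le m/2$.

The first $m-w$ rows of $C_1$ span all rows of the other reduced matrices. Hence no shape with $d_{\ge2}>0$ and $|\boldsymbol d|>m-w$ is fair.

Moreover, the points whose first coordinate lies in a given elementary interval of length $b^{w-m}$ agree in all other coordinates. Merging each such group into one point changes the local discrepancy by at most $b^{w-m}$. Roth's bound gives

$$L_2(\mathcal P)\gtrsim b^{w-m}m^{(s-1)/2}$$

for large $m$. This exceeds the optimum in Corollary 1 by a factor $\gtrsim\min\{b^w,\sqrt m\}$.

For unequal smoothness, the loss can be a power of $N$. Take the reduced two-dimensional Sobol' net with $m$ even and $w=m/2$. On each dyadic interval of length $2^{w-m}$, let

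$$\phi(x)=\pm\operatorname{dist}(x,2^{w-m}\mathbb Z),$$

with the sign of $x_2-\frac12$ at the points lying over that interval. The function $\phi(x_1)(x_2-\frac12)$ has integral zero and bounded norm in $H^{(1,2)}$. Its QMC average is $2^{w-m}/16$. So the worst-case error is $\gtrsim N^{-1/2}$, whereas Theorem 3 gives $\mathcal O(N^{-1})$ with the same zero columns.

## 5 Conclusion

We have constructed column reduced digital nets for which the necessary conditions (2) are sufficient for fairness, up to an arbitrarily small multiple of $d_{<j}$ and a constant independent of $m$ and the reduction indices. In fixed dimension, this determines the optimal order of the $L_2$ discrepancy and of the worst-case error for integer mixed smoothness, on all projections simultaneously.

Our constants are too large for a numerical comparison with [2] at practical values of $m$, and we make no claim about tractability. It would be useful to extend the polynomial value of $T$ in Proposition 1 to all $\varepsilon>0$ and all reduction indices. We also do not know whether, in every dimension, $\varepsilon=0$ is possible with $T$ depending only on $b$ and $s$.
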